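# One Boolean Channel Suffices for k-WL Expressive Power in Equivariant Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks on order-$k$ tensors can match the $k$-dimensional Weisfeiler-Leman ($k$-WL) test. He and Cheng (2025) showed that a small orthogonal basis is enough for this, but their constructions spend at least one channel on every bit of a color, so the number of channels grows with the graph. The most economical simulations we know of store $O(\log n)$ bits, or one real number of unrestricted precision, in each tensor entry. We ask how many Boolean channels are needed.

The answer is one. For every $k\ge 3$, we use $3k-2$ of He and Cheng's basis elements to build a network whose input and hidden tensors each consist of a single Boolean channel. The network is drawn at random, independently of its input. With probability $1-\delta$, it separates any given pair of $n$-node graphs that $T$ rounds of $k$-WL separate, using $O_k(T\log n+\log(1/\delta))$ blocks of polylogarithmic size. One fixed network of this kind works for all $n$-node graphs at once, and its depth is optimal up to a factor $O_k(\log n)$.

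**Keywords:** Equivariant networks, Boolean channels, Expressive power, Weisfeiler-Leman, Width and depth

## 1. Introduction

Higher-order graph neural networks gain expressive power by attaching features to tuples of nodes. The order-$k$ invariant graph network ($k$-IGN) of Maron et al. (2019b) separates exactly the graphs that $k$-WL separates (Maron et al., 2019a; Geerts, 2020). At a fixed order, the cost of a layer depends on the number of linear basis elements and on the number of channels.

He and Cheng (2025) reduced the basis to $3(2^k-1)-k$ elements and the input encoding to $k-1$ Boolean channels. Their hidden tensors remain wide. The type-a construction uses one-hot colors, and the type-b construction uses $c$ Boolean channels for colors of $c$ bits. Each channel occupies $n^k$ entries, so it is natural to ask whether the hidden tensors can be reduced as well: *how many Boolean channels does a network over this basis need for $k$-WL power?*

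One might expect the answer to be of order $\log n$, since there can be polynomially many colors. We show that a single channel is enough. The colors are never written into individual entries. The tensor holds the outcomes of comparisons between nodes, and the basis functions add these up to ranks, which serve as names for the colors. Two difficulties have to be overcome. The entries that store the colors are also the only place in which to count neighbors. Moreover, a rank is a local name, and the same rank may mean different things in different parts of the tensor.

The results compare with earlier work as follows. Throughout, $O_k$ and $\Omega_k$ hide factors that depend only on $k$.

1. The hashing method of Aamand et al. (2022), applied to $k$-tuples, simulates $T$ rounds with $O_k(\log n)$ bits per entry. We obtain depth $O_k(T+T\log n/c)$ with $c$ bits per entry, for every $c\ge1$ (Theorem 6). The number of bits thus drops to one, while the product of bits and depth keeps the same order.

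2. Bravo et al. (2024) match $k$-WL with one real channel, assuming sufficient precision. Our channel is Boolean and all arithmetic is exact. One deterministic network of polynomial size works for all $n$-node graphs, at nearly optimal depth (Theorem 8).

3. Only the first of He and Cheng's $k-1$ input channels is used, and it is read only once. Even so, one-channel networks compute every binary classifier of $n$-node graphs that is invariant under $k$-WL (Theorem 9).

## 2. Related work

**Feature size of expressive networks.** Xu et al. (2019) and Morris et al. (2019) matched color refinement with message-passing networks whose feature size grows with the graph. Aamand et al. (2022) reduced the features to $O(\log n)$ bits and the update networks to polylogarithmic size. They also proved that $\Omega(\log n)$ bits are needed to carry out an iteration in a single exchange of messages. Our construction escapes this bound by spreading an iteration over several blocks. Amir et al. (2023) and Bravo et al. (2024) showed that one real feature suffices with analytic non-polynomial activations, and the latter treat higher orders too. Loukas (2020) and Cui et al. (2024) study how width trades against depth in message passing.

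**Binary networks.** A binarized network stores Boolean activations, forms integer sums of them, and maps the sums back to bits (Hubara et al., 2016). Bahri et al. (2021) applied this scheme to graphs. We measure width in the same way, by the bits that are passed between blocks and aggregated.

**Techniques.** Representing Weisfeiler-Leman colors by a preorder and refining it lexicographically is classical in finite model theory (Abiteboul and Vianu, 1995; Otto, 1997). The classical preorder compares whole tuples, so its arity is twice their length. We use a family of preorders on nodes that fits into arity $k$. Viewing the classes of an ordered partition as intervals is standard in isomorphism software (McKay, 1981). Comparing histograms through pseudorandom bits comes from Aamand et al. (2022). Borrowing occupied memory and restoring it afterwards is the idea behind catalytic computation (Buhrman et al., 2014).

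## 3. Boolean layers

Graphs are simple and undirected, with node set $V=[n]$ and adjacency matrix $A$. We assume $n\ge k\ge3$. We follow the convention in which $(k+1)$-WL is equivalent to folklore $k$-WL ($k$-FWL); Appendix A.2 recalls the definition.

Let $V_i$ be the set of $i$-tuples of distinct nodes, with $V_0=\{\varnothing\}$. We write $xw$ for the tuple $x$ followed by the node $w$. A tuple *extends* $x$ if it has $x$ as a prefix and its nodes are distinct. The *faces* of $y\in V_k$ are $y^{(1)},\dots,y^{(k)}\in V_{k-1}$, where $y^{(j)}$ omits the $j$-th coordinate. The matrix $(A_{y_iy_j})_{i,j\le k}$ is denoted by $A[y]$.

### 3.1 Blocks and networks

Each basis function $h_\gamma$ of He and Cheng maps an order-$k$ tensor to a tensor of some order $l(\gamma)$, channel by channel. A *Boolean block with $c$ channels* maps a Boolean tensor $X$ to the tensor $X'\in\{0,1\}^{n^k\times c}$ given by

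$$
X'(y)=m\Big(\mathrm{eq}(y),\;X(y),\;\big(h_\gamma(X)(y_J)\big)_{\gamma,J}\Big),\qquad y\in V^k. \tag{1}
$$

Here $\mathrm{eq}(y)$ is the equality pattern of $y$, which the bias terms supply. The index $J$ ranges over increasing sequences of $l(\gamma)$ positions, and $y_J$ is the corresponding subtuple. The map $m$ is a ReLU multilayer perceptron (MLP), shared by all entries, whose outputs are exactly $0$ or $1$.

A *network* of depth $L$ is a sequence of $L$ blocks. Its input is the single channel $X(y)=A_{y_1y_2}$. Its output $F(G)$ lists, for each block and channel, the number of ones at the indices in $V_k$. Every block is equivariant, so $F$ is permutation invariant.

### 3.2 Tensor representation of graphs and colors

We divide one channel into three fields according to equality patterns:

$$
\begin{aligned}
E(u,v)&=X(u,v,u,\dots,u), && uv\in V_2,\\
R(x)&=X(x_1,\dots,x_i,x_i,\dots,x_i), && x\in V_i,\ 2\le i\le k,\\
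Z(x)&=X(x_1,\dots,x_1,x_2,\dots,x_i), && x\in V_i,\ 1\le i\le k-1.
\end{aligned}
$$

The fields are disjoint. The first two indices coincide only in $Z$, and among the other two fields the first and third indices coincide only in $E$. The input already satisfies $E(u,v)=A_{uv}$.

The fields $E$ and $Z$ are outputs of basis functions. So are the following sums (see Appendix A.1), and we use no other basis functions:

$$
\begin{aligned}
\rho(x)&=\sum_{w\notin x}R(xw), && x\in V_i,\ 1\le i\le k-1,\\
S(x)&=\sum_{y\in V_k\text{ extending }x}R(y), && x\in V_i,\ 0\le i\le k-1.
\end{aligned}
$$

The count that the network reports after each block is $S(\varnothing)$.

An *order system* assigns to every $p\in V_i$, $0\le i\le k-2$, an ordered partition of the nodes outside $p$. We write $w\prec_p v$ if the class of $w$ comes strictly before the class of $v$. The tensor *stores* the system if

$$
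R(pvw)=1\iff w\prec_p v .
$$

In that case $\rho(pv)$ is the *rank* of $v$, the number of nodes in earlier classes. Table 1 shows the layout for $k=3$.

*Table 1: Use of the five equality patterns of an order-3 tensor.*

| Index | Field | Content |
|---|---|---|
| $(u,v,u)$ | $E(u,v)$ | adjacency of $u$ and $v$ |
| $(u,v,v)$ | $R(uv)$ | whether $v\prec_\varnothing u$ |
| $(u,v,w)$ | $R(uvw)$ | whether $w\prec_u v$ |
| $(u,u,u)$ | $Z(u)$ | scratch bit |
| $(u,u,v)$ | $Z(uv)$ | scratch bit |

The *rank vector* of $x\in V_i$, $1\le i\le k-1$, and the *signature* of $y\in V_k$ are

$$
r(x)=\big(\rho(x_1),\rho(x_1x_2),\dots,\rho(x)\big),\qquad
\mathrm{sig}(y)=\big(A[y],\,r(y^{(1)}),\dots,r(y^{(k)})\big).
$$

By (1), the entry at $y$ can read $\mathrm{sig}(y)$. For $u\in V_i$, $0\le i\le k-1$, let $H(u)$ be the multiset of signatures of the tuples $y\in V_k$ that extend $u$.

### 3.3 Difference from GNN-a in He and Cheng (2025)

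Apart from the restriction to Boolean tensors, our networks differ from GNN-a in two conventions.

- He and Cheng return a sum of order $k-1$ to order $k$ by copying it along the summed axis. In (1), an output of any order may be placed on any increasing choice of axes. This is a linear equivariant map without parameters, so a block is still a $k$-IGN layer followed by an entrywise MLP.
- We read out after every block, as Xu et al. (2019) do. Corollary 7 and Theorem 9 need only the last block.

Once the lower-order outputs have been computed, a block can overwrite $X$ in place. A one-channel network therefore runs in $n^k+O_k(n^{k-1}\log n)$ bits of tensor memory.

## 4. Properties of order systems

This section relates ranks to colors. It is convenient to use a form of $k$-WL that involves only distinct nodes. Let $\mu_0$ be constant on $V_{k-1}$, and define

$$
\beta_t(y)=\big(A[y],\,\mu_t(y^{(1)}),\dots,\mu_t(y^{(k)})\big),\qquad
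\mu_{t+1}(x)=\{\!\{\beta_t(xw):w\notin x\}\!\}
$$

for $y\in V_k$ and $x\in V_{k-1}$. The multiset $\mu_{t+1}(x)$ has $n-k+1\ge1$ elements. Each has last component $\mu_t(x)$, so $\mu_{t+1}$ determines $\mu_t$.

**Lemma 1** *If $T$ rounds of $k$-WL distinguish two $n$-node graphs, then their multisets $\{\!\{\beta_T(y):y\in V_k\}\!\}$ differ.*

*Proof.* See Appendix A.2. □

### 4.1 Faithfulness

Suppose that the class of $v$ in the partition for $p$ has $s$ nodes. We assign to $pv$ the interval

$$
I(pv)=\{\rho(pv),\dots,\rho(pv)+s-1\}.
$$

For $p\in V_{j-1}$, the intervals of the classes partition $\{0,\dots,n-j\}$. The *box* of $x\in V_{k-1}$ is

$$
B(x)=I(x_1)\times I(x_1x_2)\times\dots\times I(x).
$$

It contains $r(x)$.

To *refine* an order system is to split classes into consecutive subclasses. Refinement changes ranks, but it can only shrink intervals and boxes. For this reason we state our invariant in terms of boxes.

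For $0\le i\le k-1$, an order system is *$(t,i)$-faithful* if $\mu_t(x)=\mu_t(x')$ whenever $x,x'\in V_{k-1}$ agree in their first $i$ coordinates and $B(x)\cap B(x')\ne\emptyset$. Three facts are immediate:

- Every order system is $(0,0)$-faithful, and it is $(t,k-1)$-faithful for every $t$.
- Refinement preserves $(t,i)$-faithfulness.
- In a $(t,0)$-faithful system, $r(x)$ determines $\mu_t(x)$, and hence $\mathrm{sig}(y)$ determines $\beta_t(y)$.

Now let the system be $(t+1,i)$-faithful, let $u\in V_i$, and put

$$
Q_i=\prod_{j=i+1}^{k-1}\{0,\dots,n-j\}.
$$

For $i=k-1$ this is a single point. An extension $x\in V_{k-1}$ of $u$ *covers* $z\in Q_i$ if $z_j\in I(x_1\cdots x_j)$ for all $j>i$. Every $z$ is covered, since we can choose $x_{i+1},x_{i+2},\dots$ in turn. Two extensions that cover the same point have intersecting boxes. We may therefore define the *color array* of $u$ by

$$
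W_u(z)=\mu_{t+1}(x)\quad\text{for any extension }x\text{ of }u\text{ that covers }z .
$$

Further refinement does not change $W_u$, because an extension that covers $z$ afterwards also covered it before.

### 4.2 Decoding colors from signatures

**Lemma 2** *Let the order system be $(t,0)$-faithful and $(t+1,i)$-faithful, with $1\le i\le k-1$. If $u,u'\in V_i$ and $H(u)=H(u')$, then $W_u=W_{u'}$.*

*Proof.* We reconstruct $W_u$ from $H(u)$ and the map $\mathrm{sig}\mapsto\beta_t$, which does not depend on $u$.

The last components of the signatures in $H(u)$ form the set $\mathcal R$ of rank vectors of the extensions $x\in V_{k-1}$ of $u$. Fix $r\in\mathcal R$, and suppose that $d$ extensions have this rank vector. Their boxes all contain $r$, so they share one color $\mu_{t+1}$. The $\beta_t$-values of the signatures with last component $r$ form $d$ copies of this color, regarded as a multiset. Since that multiset has size $n-k+1$, we recover both $d$ and the color. Thus we know $W_u(r_{i+1},\dots,r_{k-1})$ for every $r\in\mathcal R$.

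Let $z\in Q_i$ be arbitrary. Let $r_1,\dots,r_i$ be the common first coordinates of the vectors in $\mathcal R$. For $j=i+1,\dots,k-1$ in turn, let $r_j$ be the largest number not exceeding $z_j$ such that $(r_1,\dots,r_j)$ is a prefix of a vector in $\mathcal R$. Such a number exists, because $0$ qualifies. We claim that

$$
W_u(r_{i+1},\dots,r_{j-1},z_j,z_{j+1},\dots,z_{k-1})
=W_u(r_{i+1},\dots,r_{j-1},r_j,z_{j+1},\dots,z_{k-1}). \tag{2}
$$

Choose an extension $q\in V_j$ of $u$ with rank vector $(r_1,\dots,r_j)$. Then $z_j\in I(q)$. Otherwise, in the partition for $q_1\cdots q_{j-1}$, the class whose interval contains $z_j$ would have a rank in $(r_j,z_j]$, contrary to the choice of $r_j$. Extend $q$ to $x\in V_{k-1}$ with $z_l\in I(x_1\cdots x_l)$ for all $l>j$. This $x$ covers both points in (2), which proves the claim.

Applying (2) for each $j$ gives $W_u(z)=W_u(r_{i+1},\dots,r_{k-1})$, a value that we already know. □

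**Lemma 3** *Let $G$ and $G'$ be $n$-node graphs that $T$ rounds of $k$-WL distinguish. If each carries a $(T,0)$-faithful order system, then their multisets $H(\varnothing)$ differ.*

*Proof.* Suppose that the multisets are equal. Then the same rank vectors occur in both graphs. For $t\le T$, each graph has a well-defined map from rank vectors to colors $\mu_t$. We show by induction that the two maps agree.

This is clear for $t=0$. If they agree for some $t<T$, so do the two maps $\mathrm{sig}\mapsto\beta_t$. As in the proof of Lemma 2, the color $\mu_{t+1}$ belonging to $r$ is then determined by the signatures in $H(\varnothing)$ with last component $r$. Hence the maps agree for $t+1$.

Taking $t=T$, the two graphs have the same multiset of values $\beta_T$. This contradicts Lemma 1. □

## 5. The expressive power of Boolean networks

### 5.1 A refinement stage

The building unit of our networks is a *stage* of four blocks. It starts from a tensor that holds $A$ in the field $E$ and an order system in the field $R$. It uses three Boolean functions:

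- $a$ is defined on rank vectors of length $k-1$;
- $b$ is defined on tuples $(M,m_1,\dots,m_{k-1})$, where $M$ is a Boolean $k\times k$ matrix and each $m_j$ is a rank vector or the symbol $*$;
- $g$ is defined on $\{0,\dots,n^k\}$.

All assignments within a block are simultaneous, and entries that are not mentioned keep their values.

**Block 1 (flag).** Set $Z(x)\leftarrow a(r(x))$ for $x\in V_{k-1}$.

**Block 2 (perturb).** Set $R(y)\leftarrow R(y)\oplus f(y)$ for $y\in V_k$, where

$$
f(y)=Z(y^{(k)})\wedge b\big(A[y],m_1,\dots,m_{k-1}\big),\qquad
m_j=\begin{cases}r(y^{(j)}),&Z(y^{(j)})=0,\\ *,&Z(y^{(j)})=1.\end{cases}
$$

**Block 3 (measure and restore).** Set $R(y)\leftarrow R(y)\oplus f(y)$ for $y\in V_k$, evaluating the same formula on the current tensor. Also set $Z(u)\leftarrow g(S(u))$ for $u\in V_i$, $1\le i\le k-1$.

**Block 4 (sort).** Set $R(pvw)\leftarrow1$ if $(\rho(pw),Z(pw))$ is lexicographically smaller than $(\rho(pv),Z(pv))$, and set $R(pvw)\leftarrow0$ otherwise.

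Every assignment reads only basis outputs at subtuples of its own index, so these are blocks of the form (1). Block 2 corrupts the ranks of the flagged tuples. The symbol $*$ hides those ranks, and this allows the change to be undone. Let $\widetilde S(u)$ denote the value of $S(u)$ after Block 2.

**Lemma 4** *A stage leaves $E$ unchanged and refines the stored order system. Two nodes $v,v'$ in the same class for $p$ are separated exactly when $g(\widetilde S(pv))\ne g(\widetilde S(pv'))$.*

*Proof.* Block 2 changes only entries $R(xw)$ with $x\in V_{k-1}$ and $Z(x)=1$. It therefore preserves $E$, $Z$, the values of $\rho$ on tuples of length at most $k-2$, and the values of $\rho$ on unflagged tuples of length $k-1$. These are the only data on which $f$ depends.

Block 3 thus computes the same $f$ and restores $R$, while writing $g(\widetilde S(u))$ into $Z(u)$. Since $w\prec_pv$ is equivalent to $\rho(pw)<\rho(pv)$, Block 4 keeps the order between classes and splits each class according to $Z$. □

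In a *random stage*, the values of $a$ and $b$ together form a family of $4(k+1)$-wise independent uniform bits. The values of $g$ are pairwise independent uniform bits, independent of $a$ and $b$. Different stages are independent. Put

$$
\varepsilon=\tfrac12\,9^{-(k+1)} .
$$

**Lemma 5** *Let $u$ and $u'$ be tuples of the same length $i\le k-1$, in one $n$-node graph or in two. If $H(u)\ne H(u')$ at the start of a random stage, then*

$$
\Pr\big[g(\widetilde S(u))\ne g(\widetilde S(u'))\big]\ge\varepsilon .
$$

*Proof.* Let $y=pvw\in V_k$ have signature $s=(M,r^1,\dots,r^k)$. Both $pv$ and $pw$ are faces of $y$, so the initial value of $R(y)$ depends only on $s$. Call it $R_s$. The value of $f(y)$ is

$$
f_s=a(r^k)\sum_{J\subseteq[k-1]}b(s^J)\prod_{j\in J}a(r^j)\prod_{j\in[k-1]\setminus J}\big(1-a(r^j)\big),
$$

where $s^J$ is $(M,r^1,\dots,r^{k-1})$ with $r^j$ replaced by $*$ for $j\in J$. Let $\Delta(s)$ be the multiplicity of $s$ in $H(u)$ minus its multiplicity in $H(u')$. Then

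$$
D:=\widetilde S(u)-\widetilde S(u')=\sum_s\Delta(s)\big(R_s+(1-2R_s)f_s\big)
$$

is a polynomial of degree at most $k+1$ in the values of $a$ and $b$.

We show that $D$ does not vanish identically on Boolean inputs. Choose $s_0$ with $\Delta(s_0)\ne0$, and let $r_0$ be its last component. Let $J_0$ be the set of $j<k$ for which the $j$-th rank vector of $s_0$ equals $r_0$. Take $a$ to be the indicator of $r_0$, and take $b$ to be the indicator of $s_0^{J_0}$. Now $*$ can stand only for $r_0$, so $f_s=1$ exactly when $s=s_0$. Replacing $b$ by the zero function changes $D$ by $\pm\Delta(s_0)$. One of these two choices therefore gives $D\ne0$.

Bonami's lemma states that a polynomial $D$ of degree at most $d$ in independent uniform bits satisfies $\mathbb E D^4\le9^d(\mathbb E D^2)^2$ (O'Donnell, 2014, Chapter 9). For $d=k+1$, both moments are the same under $4(k+1)$-wise independence. In particular $\mathbb ED^2>0$, and the Cauchy-Schwarz inequality gives

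$$
\Pr[D\ne0]\ge\frac{(\mathbb ED^2)^2}{\mathbb ED^4}\ge9^{-(k+1)} .
$$

Given $D\neq0$, the two values of $g$ differ with probability $1/2$. □

### 5.2 k-WL discriminative power

**Theorem 6** *Let $n\ge k\ge3$, $c\ge1$, $T\ge1$ and $0<\delta<1$. There is a distribution on order-$k$ networks $F$ with $c$ Boolean channels and depth*

$$
O_k\Big(T+\frac{T\log n+\log(1/\delta)}{c}\Big)
$$

*such that $\Pr[F(G)\ne F(G')]\ge1-\delta$ for every pair of $n$-node graphs $G,G'$ that $T$ rounds of $k$-WL distinguish. For fixed $k$, each block uses an MLP with $\mathrm{poly}(c,\log n)$ units.*

*Proof.* **The network.** The first block copies the field $E$ into each of the $c$ channels and sets all other entries to zero. Every channel then stores the order system in which each partition has a single class.

Random stages follow. Blocks 1 to 3 act on each channel with independent functions $a,b,g$. Block 4 compares first by rank and then by the $c$ scratch bits, so all channels continue to store the same system. By Lemma 5, two tuples with different multisets $H$ receive different values $g(\widetilde S)$ in some channel with probability at least $1-e^{-\lambda}$, where $\lambda=\varepsilon c$. The size of the MLPs is bounded in Appendix A.3.

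**Phases.** Apply the same infinite sequence of random stages to $G$ and $G'$. We wait for a list of goals to be met, one after another. The first goals are that the system of $G$ is faithful with parameters

$$
(1,k-2),\dots,(1,0),\quad(2,k-2),\dots,(2,0),\quad\dots,\quad(T,k-2),\dots,(T,0).
$$

Next come the same goals for $G'$. The last goal is that a stage reports different counts for the two graphs. This gives $P=2(k-1)T+1$ phases, some of which may take no stages. We claim that the number $\tau$ of stages in any phase satisfies

$$
\Pr[\tau>\ell\mid\text{history before the phase}]\le n^ke^{-\lambda \ell}\qquad(\ell\ge0). \tag{3}
$$

Consider a phase with goal $(t+1,i-1)$, where $1\le i\le k-1$. Throughout the phase, the system is $(t,0)$-faithful and $(t+1,i)$-faithful. The arrays $W_u$ for $u\in V_i$ are therefore defined and do not change. Call a pair $pv,pv'\in V_i$ *bad* if $v$ and $v'$ lie in the same class for $p$ and $W_{pv}\ne W_{pv'}$.

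If no pair is bad, the goal is met. Indeed, let $x$ and $x'$ share a prefix $p\in V_{i-1}$ and have intersecting boxes. Their $i$-th nodes $v$ and $v'$ lie in the same class for $p$, and $x$ and $x'$ cover a common point $z\in Q_i$. Hence

$$
\mu_{t+1}(x)=W_{pv}(z)=W_{pv'}(z)=\mu_{t+1}(x').
$$

There are at most $n^k$ bad pairs when the phase begins, and refinement creates no new ones. As long as a pair is bad, Lemma 2 gives $H(pv)\ne H(pv')$. By Lemmas 4 and 5, each stage then separates the pair with conditional probability at least $1-e^{-\lambda}$. A union bound proves (3).

During the last phase, both systems are $(T,0)$-faithful. By Lemma 3, their multisets $H(\varnothing)$ differ at the start of every stage. By Lemma 5, the reported counts $\widetilde S(\varnothing)$ then differ in some channel with conditional probability at least $1-e^{-\lambda}$. So (3) holds for this phase too.

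**Total length.** Conditionally on the history, (3) gives

$$
\mathbb E\,e^{\lambda\tau/2}
=1+\sum_{\ell\ge0}\big(e^{\lambda(\ell+1)/2}-e^{\lambda \ell/2}\big)\Pr[\tau>\ell]
\le1+n^ke^{\lambda/2}\le2n^ke^{\lambda/2}.
$$

By successive conditioning and Markov's inequality, the $P$ phases take more than $N$ stages with probability at most $(2n^k)^Pe^{-\lambda(N-P)/2}$. This is at most $\delta$ for

$$
N=P+\Big\lceil\frac{2}{\varepsilon c}\Big(P\ln(2n^k)+\ln\frac1\delta\Big)\Big\rceil .
$$

The network with $N$ stages has depth $4N+1$. □

**Corollary 7** *Suppose that $T\ge1$ rounds of $k$-WL distinguish the $n$-node graphs $G$ and $G'$. Then some order-$k$ network with one Boolean channel and depth $O_k(T\log n)$ ends with different numbers of ones on $V_k$ for $G$ and $G'$. In particular, one-channel networks of order $k$ have the expressive power of $k$-WL, or equivalently of $(k-1)$-FWL.*

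*Proof.* Apply Theorem 6 with $c=1$ and $\delta=1/2$. Fix a successful network and cut it after a block at which the counts differ. □

The assumption $k\ge3$ was used only to find room for the field $E$. For $k=2$, the same proofs apply if $A$ is kept in one additional channel that is never modified. Discrete node and edge features can also be kept in unmodified channels and included in $A[y]$.

### 5.3 One network for all graphs

A network *matches $k$-WL* on $n$-node graphs if $F(G)\ne F(G')$ holds exactly when $k$-WL distinguishes $G$ and $G'$. Let $T_k(n)$ be the least positive number of rounds that distinguishes all such pairs. The joint coloring of two graphs has at most $2n^k$ classes, so $T_k(n)\le2n^k$.

**Theorem 8** *For $k\ge3$, the least depth of a one-channel order-$k$ network that matches $k$-WL on $n$-node graphs is*

$$
O_k\big(T_k(n)\log n+n^2\big)\qquad\text{and}\qquad\Omega_k\big(T_k(n)+n^2/\log n\big).
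$$

*The upper bound is attained with MLPs of polylogarithmic size. The lower bound $\Omega_k(T_k(n))$ holds for any number of channels.*

*Proof.* Apply Theorem 6 with $c=1$, $T=T_k(n)$ and $\delta=2^{-n^2}$. There are fewer than $2^{n^2}$ pairs of graphs on $[n]$, so some network separates every pair that $k$-WL distinguishes.

To see that no network separates more, we follow Geerts (2020). Tuples with the same color after $t$ rounds of $k$-WL satisfy the same formulas of quantifier rank at most $t$ in the counting logic with $k$ variables (Cai et al., 1992; Grohe, 2021). A basis function sums over at most $k$ indices. For fixed $n$, the statement that such a sum has a given value can be written with at most $k$ further nested counting quantifiers, reusing the same $k$ variables. The entrywise map contributes only Boolean combinations.

By induction, the output of a network of depth $L$ is determined by sentences of rank at most $k(L+1)$. Any pair that it separates is thus distinguished by $k(L+1)$ rounds. Hence the network above matches $k$-WL, and every matching network has $k(L+1)\ge T_k(n)$, whatever its number of channels.

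Finally, color refinement identifies all but a vanishing fraction of the graphs on $[n]$ up to isomorphism (Babai et al., 1980), and $k$-WL is at least as strong. There are therefore $2^{\Omega(n^2)}$ classes of $k$-WL-equivalent graphs. A one-channel network of depth $L$ has at most $(n^k+1)^L$ outputs, so $L=\Omega_k(n^2/\log n)$. □

### 5.4 Graph classification

If depth is unrestricted, the final decision can also be made inside the single channel.

**Theorem 9** *Let $n\ge k\ge3$, and let $\varphi$ be a $\{0,1\}$-valued function on $n$-node graphs that is constant on $k$-WL equivalence classes. There is a one-channel order-$k$ network whose last tensor, on every input $G$, has all entries equal to $\varphi(G)$.*

*Proof.* By the proof of Theorem 6 and a union bound, some fixed sequence of stages makes the order system of every $n$-node graph $(T_k(n),0)$-faithful. Since the last block can negate its output, we may assume that $\varphi$ equals $1$ on the edgeless graph. For each graph $G^*$ on $[n]$ with $\varphi(G^*)=1$, the network performs three steps.

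1. Clear everything except $E$, run the fixed stages, and set the main diagonal to $1$.
2. For every pair of functions $(a,b)$, run Block 1, Block 2 and the restoring part of Block 3. While restoring, clear the main diagonal if $\widetilde S(\varnothing)$ differs from its value for $G^*$. The diagonal is the field $Z$ on $V_1$, which these blocks do not otherwise touch, since $k\ge3$.
3. If the diagonal is still $1$, set $E$ to zero.

The diagonal survives if the stored graph is $G^*$. Conversely, suppose that it survives. By the proof of Lemma 5, the stored graph has the same multiset $H(\varnothing)$ as $G^*$. By Lemma 3 it is $k$-WL-equivalent to $G^*$, so its label is $1$.

After all $G^*$ have been treated, $E$ is therefore zero exactly when $\varphi(G)=1$. One more block sets $R(y)\leftarrow E(y_1,y_2)$ on $V_k$. The last block writes $1$ everywhere if $S(\varnothing)=0$, and $0$ everywhere otherwise. □

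## 6. Conclusion

The number of Boolean channels does not limit the distinguishing power of these equivariant networks at any order $k\ge3$. One channel and $3k-2$ basis elements reach $k$-WL, at the price of a logarithmic factor in depth. These are statements about representation: the constants are exponential in $k$, and we make no claim that training finds such networks.

Two questions remain open. We have not shown that the factor $\log n$ per round is necessary. We also do not know whether a constant number of channels gives $k$-FWL power at order $k$, which is the setting of the type-b networks of He and Cheng. Our construction reaches that power at order $k+1$.

## Appendix A

### A.1 The basis elements used

We refer to the three categories in Section 3.2 of He and Cheng (2025). The last column uses the numbering in their Appendix A.2.

| Output | Category | Number of elements | Elements for $k=3$ |
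|---|---|---|---|
| $S$ on $V_0,\dots,V_{k-1}$ | (I)(b), axis sums | $k$ | $\gamma_1^{(0)},\gamma_1^{(1)},\gamma_3^{(2)}$ |
| $Z$ on $V_1,\dots,V_{k-1}$ | (II), diagonals | $k-1$ | $\gamma_7^{(1)},\gamma_4^{(2)}$ |
| $E$ | (II), diagonals | $1$ | $\gamma_6^{(2)}$ |
| $\rho$ on $V_1,\dots,V_{k-2}$ | (III), diagonal sums | $k-2$ | $\gamma_5^{(1)}$ |

On $V_{k-1}$ we have $\rho=S$, so the total is $3k-2$. The element $\gamma_6^{(2)}$ returns the transpose of $E$, which equals $E$.

### A.2 The k-WL test and the proof of Lemma 1

The initial color $\chi_0(y)$ of $y\in V^k$ records the equalities and adjacencies among its coordinates. The update is

$$
\chi_{t+1}(y)=\Big(\chi_t(y),\ \big(\{\!\{\chi_t(y[j\to w]):w\in V\}\!\}\big)_{j\in[k]}\Big),
$$

where $y[j\to w]$ replaces the $j$-th coordinate by $w$. Two graphs are distinguished by $T$ rounds if their multisets of colors $\chi_T$ differ.

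*Proof of Lemma 1.* For $y\in V_k$ and any map $\sigma:[k]\to[k]$, write $y\circ\sigma=(y_{\sigma(1)},\dots,y_{\sigma(k)})$. We show by induction on $t$ that $\beta_t(y)$ and $\sigma$ determine $\chi_t(y\circ\sigma)$, by a rule that is the same for all $n$-node graphs. For $t=0$, the matrix $A[y]$ suffices.

For the inductive step, $\beta_{t+1}(y)$ determines $\beta_t(y)$ and hence $\chi_t(y\circ\sigma)$. Fix $j\in[k]$. The coordinates of $y\circ\sigma$ outside position $j$ all lie in one face $x$ of $y$, which can be chosen from $\sigma$ and $j$ alone. There are two kinds of replacement.

- For $w\notin x$, we have $(y\circ\sigma)[j\to w]=(xw)\circ\sigma'$, where $\sigma'$ depends only on $\sigma$ and $j$. The multiset of the colors $\chi_t$ of these tuples is therefore determined by $\mu_{t+1}(x)$.
- For $w\in x$, the tuple has the form $y\circ\sigma''$, where $\sigma''$ depends only on $\sigma$, $j$ and the position of $w$. Its color is determined by $\beta_t(y)$.

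Together these determine $\chi_{t+1}(y\circ\sigma)$.

Now fix one $\sigma$ for each equality pattern. A tuple with that pattern and $d$ distinct nodes equals $y\circ\sigma$ for exactly $(n-d)!/(n-k)!$ tuples $y\in V_k$. The multiset of values $\beta_T$ thus determines the multiset of colors $\chi_T$. □

### A.3 Size of the entrywise maps

Encode the arguments of $a$ and $b$ as distinct elements of a field with $2^q$ elements, where $q=O_k(\log n)$. Evaluate a uniformly random polynomial of degree less than $4(k+1)$ and keep one bit of the result. This gives $4(k+1)$-wise independent uniform bits, computed by Boolean circuits of size $O_k(\log^2n)$. An independent polynomial of degree at most one gives $g$.

An entrywise map receives $O_k(c)$ integers in $\{0,\dots,n^k\}$. For integers $z$ and $\theta$, the expression

$$
\mathrm{ReLU}(z-\theta+1)-\mathrm{ReLU}(z-\theta)
$$

equals $1$ if $z\ge\theta$ and $0$ otherwise. The binary digits of each input can therefore be extracted with $O_k(\log n)$ comparisons and subtractions, and each Boolean gate costs a constant number of ReLU units. Every block in Theorem 6 is thus computed exactly by an MLP with $\mathrm{poly}(c,\log n)$ units and integer weights.

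## References

A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In *NeurIPS*, 2022.

S. Abiteboul and V. Vianu. Computing with first-order logic. *Journal of Computer and System Sciences*, 50(2), 1995.

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9(3), 1980.

M. Bahri, G. Bahl, and S. Zafeiriou. Binary graph neural networks. In *CVPR*, 2021.

C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. *arXiv:2402.03966*, 2024.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. In *STOC*, 2014.

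J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

G. Cui et al. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? *arXiv:2410.01308*, 2024.

F. Geerts. The expressive power of kth-order invariant graph networks. *arXiv:2007.12035*, 2020.

M. Grohe. The logic of graph neural networks. In *LICS*, 2021.

J. He and M. X. Cheng. Orthogonal bases for equivariant graph learning with provable k-WL expressive power. *Journal of Machine Learning Research*, 26:1–35, 2025.

I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, and Y. Bengio. Binarized neural networks. In *NeurIPS*, 2016.

A. Loukas. What graph neural networks cannot learn: depth vs width. In *ICLR*, 2020.

H. Maron, H. Ben-Hamu, H. Serviansky, and Y. Lipman. Provably powerful graph networks. In *NeurIPS*, 2019a.

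H. Maron, H. Ben-Hamu, N. Shamir, and Y. Lipman. Invariant and equivariant graph networks. In *ICLR*, 2019b.

B. D. McKay. Practical graph isomorphism. *Congressus Numerantium*, 30, 1981.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. In *AAAI*, 2019.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

M. Otto. *Bounded Variable Logics and Counting*. Springer, 1997.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.
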